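# Optimal Regret with Approximate Inference: One Divergence Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $k$-armed bandits in which the learner sees the rewards only through an approximate posterior, whose $\alpha$-divergence from the exact posterior is at most a constant $\epsilon$. Phan, Abbasi-Yadkori and Domke obtained $o(T)$ regret for $\alpha\le0$. Later work obtained logarithmic regret, with a suboptimal constant, when two divergences are bounded. We show that one divergence is enough exactly when $\epsilon<\epsilon_\alpha$, where $\epsilon_\alpha=\infty$ for $\alpha\le 0$ and $\epsilon_\alpha=(1-2^{\alpha-1})/(\alpha(1-\alpha))$ for $\alpha>0$. Below this threshold, a single algorithm attains both the Lai–Robbins constant and the minimax rate $\sqrt{kT}$, using one approximate sample per round and knowing neither $\alpha$ nor $\epsilon$. At or above the threshold, every policy can be forced into linear regret.

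## 1 Introduction

Bayesian bandit algorithms choose among $k$ arms by consulting a posterior over the mean rewards. When that posterior is computed by a method such as variational inference, its error need not vanish as data accumulate.

Phan et al. (2019) modelled this by a constant bound on one $\alpha$-divergence. They showed that Thompson sampling can then have linear regret. Their positive result, Theorem 3 of that paper, is that forced exploration gives $o(T)$ regret when $\alpha\le0$. The strongest later result we know for this problem is due to Huang et al. (2023). It gives $O(\log T)$ regret for Bernoulli rewards, but it requires two bounded divergences, and its leading constant exceeds that of Lai and Robbins (1985).

We return to a single divergence and prove the following.

- **Optimal regret below an explicit threshold.** For every real $\alpha$ and every $\epsilon<\epsilon_\alpha$, an optimistic index built on medians of past samples is both asymptotically optimal and minimax optimal (Theorem 3, our main result). This includes every finite $\epsilon$ when $\alpha\le0$.
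- **The threshold is exact.** For $\epsilon\ge\epsilon_\alpha$, one inference method defeats all policies that rely on it (Theorem 1, Corollary 1).
- **Forced exploration is not enough for optimality.** We give rates for the algorithm of Phan et al. For $\alpha=0$, its best guarantee on a fixed instance is $\Theta(\sqrt T)$ (Theorem 2).
- **The remaining cost of the error can be determined.** For Gaussian bandits and $\alpha=0$, the minimax regret has order $\sqrt{(1+\epsilon)kT}$ (Theorem 4). With no assumption on the form of the prior, the Bayesian regret is $O(\sqrt{kT\log k})$, and the logarithm is necessary for $\alpha<1$ (Theorem 5).

## 2 Background and Notations

### 2.1 The $k$-armed Bandit Problem

There are $k\ge2$ arms with unknown means $m^*=(m_1^*,\dots,m_k^*)$. Write $\mu^*=\max_i m_i^*$, $\Delta_i=\mu^*-m_i^*$ and $\Delta_{\max}=\max_i\Delta_i$. Each arm has its own i.i.d. sequence of rewards, and $\hat m_{i,n}$ is the average of the first $n$ rewards of arm $i$.

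The arm pulled in round $t$ is $A_t$. The actions and rewards before round $t$ form the history $H_{t-1}$, and $N_i(t)$ counts the pulls of arm $i$ before round $t$. For a prior $\Pi_0$ on the mean vector $M$,
$$\mathrm{Regret}(T,m^*)=\mathbb E\sum_{t=1}^T\Delta_{A_t},\qquad \mathrm{BayesRegret}(T)=\mathbb E_{M\sim\Pi_0}\mathrm{Regret}(T,M).$$

The frequentist results hold under any one of the following assumptions.

**Assumption 1.** Rewards have density $e^{\theta y-\psi(\theta)}$ with respect to a fixed non-degenerate measure. The parameter of each arm lies in a compact interval $\Theta$ in the interior of the natural parameter space. The prior has a density on $\Theta^k$ whose supremum is at most $\rho$ times its infimum. Put $I=\psi'(\Theta)$ and $\sigma^2=\max_\Theta\psi''$.

**Assumption 2.** Rewards are $\mathrm{Norm}(m_i^*,\sigma^2)$. Under the prior, the $M_i$ are independent with laws $\mathrm{Norm}(\nu_i,\sigma^2/\lambda_i)$. Put $I=\mathbb R$ and $\rho=1$.

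**Assumption 3.** Rewards are Bernoulli. The prior has a density on $[0,1]^k$ whose supremum is at most $\rho$ times its infimum. Put $I=[0,1]$ and $\sigma^2=1/4$.

Assumptions 1 and 2 are the two settings of Phan et al. In the first, we take the reward as the sufficient statistic and keep $\Theta$ away from the boundary. Assumption 3 contains the setting of Huang et al. (2023). Assumptions 1 and 3 allow correlated priors, and under them we set $\lambda_i=\nu_i=0$.

Under all three, $m^*$ lies in the interior of $I^k$ and $\lambda=\max_i\lambda_i$. We write $[x]$ for the point of $I$ nearest to $x$, and $\bar m_{i,n}=[\hat m_{i,n}]$. The KL divergence between the reward laws with means $x$ and $y$ is $\mathrm{kl}(x,y)$. The letter $C$ denotes absolute constants, and $\log_+=\max(\log,0)$.

### 2.2 Policies with Approximate Inference

Let $\Pi_t$ be the posterior given $H_{t-1}$. In round $t$, an *inference method* outputs a distribution $Q_t$ on $\mathbb R^k$. This may be any function of the past and of independent randomness. A sample $X_t\sim Q_t$ is then drawn. Let $\mathcal F_t$ be the $\sigma$-field of everything preceding this draw.

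A policy is *posterior-based* if $A_t$ depends only on $(Q_s,X_s)_{s\le t}$, on its own earlier actions, and on independent randomness. Thompson sampling, its forced-exploration variant, and the algorithm of Huang et al. (2023) are all of this kind. Some such restriction is needed for the question to have content, since a learner who uses the rewards directly can ignore $Q_t$.

Our lower bounds allow the policy to inspect all of $Q_t$. Our algorithms use only the samples $X_t$.

### 2.3 The Alpha Divergence

For distributions with densities $p$ and $q$ relative to a common measure,
$$D_\alpha(P,Q)=\frac{1-\int p^\alpha q^{1-\alpha}}{\alpha(1-\alpha)},$$
with $D_0(P,Q)=\mathrm{KL}(Q,P)$ and $D_1(P,Q)=\mathrm{KL}(P,Q)$. As an $f$-divergence, it is lower semicontinuous and satisfies the data-processing inequality. A method is *$(\alpha,\epsilon)$-accurate* if $D_\alpha(\Pi_t,Q_t)\le\epsilon$ for all $t$.

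Our threshold is the divergence between a deterministic coin and a fair coin:
$$\epsilon_\alpha=\begin{cases}\infty,&\alpha\le0,\\ \log2,&\alpha=1,\\ \dfrac{1-2^{\alpha-1}}{\alpha(1-\alpha)},&\text{otherwise.}\end{cases}$$

### 2.4 Problem Statement

**Problem Statement.** For which $(\alpha,\epsilon)$ does some posterior-based policy have sub-linear regret against every $(\alpha,\epsilon)$-accurate method? When one does, how small can its regret be?

## 3 Motivating Example

**Example.** Take two Gaussian arms with different means and the prior $\mathrm{Norm}(0,\mathrm{Id})$. Let $\Pi_t^-$ be the law of $-M$ under $\Pi_t$. Suppose the inference method gives weight $w\in(0,1/2]$ to this mirror image:
$$Q_t=(1-w)\Pi_t+w\Pi_t^-,\qquad\text{so that}\qquad D_1(\Pi_t,Q_t)\le\log\frac1{1-w}.$$

Thompson sampling from $Q_t$ pulls each arm with probability at least $w$, so its regret is linear. If $w<1/2$, however, most samples still come from the exact posterior. A median of recent samples therefore locates the means.

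If $w=1/2$, negating all rewards leaves every $Q_t$ unchanged. A posterior-based policy then behaves identically on $m^*$ and $-m^*$, and its two regrets add up to $T|m_1^*-m_2^*|$. The divergence bound at $w=1/2$ is $\log2=\epsilon_1$. Sections 4 and 5 show that this transition is general.

## 4 Regret Analysis When $\epsilon\ge\epsilon_\alpha$

In this regime the method can mix the true posterior, in equal parts, with the posterior of a simulated bandit.

**Theorem 1 (Bayesian Regret).** *Let $\alpha>0$ and $\epsilon\ge\epsilon_\alpha$. For any prior and reward model there is an $(\alpha,\epsilon)$-accurate method under which every posterior-based policy satisfies*
$$\mathrm{BayesRegret}(T)\ge\frac T2\,\mathbb E\min_i\big(\Delta_i(M)+\Delta_i(M')\big),$$
*where $M$ and $M'$ are independent draws from the prior.*

The expectation is positive whenever $M$ and $M'$ have no common optimal arm with positive probability.

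**Corollary 1 (Frequentist Regret).** *Suppose in addition that one of Assumptions 1–3 holds. With the same method, every posterior-based policy fails to have $o(T)$ regret on a set of instances of positive prior probability.*

The negative results of Phan et al. and of Huang et al. (2023, 2024) concern particular algorithms, and several of them hold for arbitrarily small $\epsilon$. Theorem 1 concerns all posterior-based policies. The next section shows that it fails for every $\epsilon<\epsilon_\alpha$.

## 5 Regret Analysis When $\epsilon<\epsilon_\alpha$

Below the threshold, a very unlikely posterior event receives less than half of the approximate mass.

**Lemma 1.** *If $\epsilon<\epsilon_\alpha$, there are $\delta,\gamma\in(0,1/2)$, depending only on $\alpha$ and $\epsilon$, such that for all $P$, $Q$ and every event $E$,*
$$D_\alpha(P,Q)\le\epsilon\ \text{ and }\ P(E)\le\delta\quad\Longrightarrow\quad Q(E)\le\tfrac12-\gamma .$$
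*Put $\kappa=\epsilon$ if $\alpha=0$, and $\kappa=|\alpha|^{-1}\log(1+\epsilon\alpha(\alpha-1))$ if $\alpha<0$. Then $D_\alpha(P,Q)\le\epsilon$ implies*
$$Q(E)\log\frac1{P(E)}\le\kappa+\log 2\quad(\alpha\le0),\qquad Q(E)\le\big(e^\kappa P(E)\big)^{\frac{|\alpha|}{1+|\alpha|}}\quad(\alpha<0).\tag{1}$$
*In particular, for $\alpha\le0$ one may take $\gamma=1/4$ and $\delta=e^{-4\kappa}/16$.*

We combine this with concentration of the exact posterior. Define
$$\phi_{i,n}(x)=x+\lambda_i(x-\nu_i)/n .$$
This map undoes the shrinkage caused by a Gaussian prior. Under Assumptions 1 and 3 it is the identity.

**Lemma 2.** *Under any of Assumptions 1–3, if $N_i(t)=n\ge1$ and $y>0$, then*
$$\Pi_t\big(|\phi_{i,n}(M_i)-\bar m_{i,n}|\ge y\big)\le\rho\exp\Big(-\frac{ny^2}{2(1+\lambda)\sigma^2}\Big).$$

From now on, $\delta$ and $\gamma$ are as in Lemma 1, and
$$c=\sqrt{2(1+\lambda)\log(\rho/\delta)},\qquad B_\gamma=\sum_{\ell\ge1}(\ell+1)^2e^{-2\gamma^2\ell}\le C\gamma^{-6}.$$

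### 5.1 Rates for Forced Exploration

Let $\overline\Pi_t$ and $\overline Q_t$ be the laws of the best arm under $\Pi_t$ and $Q_t$, with ties broken by index. Call $S_t=\arg\max_iX_{t,i}$ the *suggestion* of round $t$.

The algorithm of Phan et al. pulls a uniformly random arm with probability $p_t$ and otherwise pulls $S_t$. Their theorem assumes only $D_\alpha(\overline\Pi_t,\overline Q_t)\le\epsilon$, and we keep that weaker hypothesis in this subsection. Put $P_t=\sum_{s<t}p_s$.

**Theorem 2 (Frequentist Regret).** *Let one of Assumptions 1–3 hold, let the best arm be unique, and let $D_\alpha(\overline\Pi_t,\overline Q_t)\le\epsilon<\epsilon_\alpha$ for all $t$.*

1. *If $\alpha<0$ and $P_t/\log t\to\infty$, forced exploration has regret at most $\Delta_{\max}P_{T+1}+O(1)$.*
2. *If $\alpha=0$ and $p_t=t^{-1/2}$, its regret is $O(\sqrt T)$. Conversely, under Assumption 2 with $k=2$ and any $\epsilon>0$, there is a $(0,\epsilon)$-accurate method for which every schedule $(p_t)$ has regret $\Omega(\sqrt T)$ on every instance with $m_1^*>m_2^*$.*
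3. *Replace $S_t$ by the most frequent suggestion of the rounds in $(t/2,t]$. If $P_t/\log t\to\infty$, the bound in part 1 then holds for every real $\alpha$.*

*The implied constants may depend on the instance.*

With $p_t=\min(1,g(t)/t)$, parts 1 and 3 give regret $O(g(T)\log T)$ for any $g$ increasing to infinity, however slowly. Part 2 shows that for the divergence minimized by variational inference, no tuning of the original algorithm guarantees logarithmic regret.

### 5.2 An Algorithm with Optimal Regret

To reach the optimal constant we replace uniform exploration by optimism, and votes by medians. For $z\ge0$ and integers $n,j\ge1$, let
$$h(n)=n+1-\lfloor\sqrt n\rfloor,\qquad u(x,z)=\sup\{y\in I:\mathrm{kl}([x],y)\le z\}.$$
Fix a parameter $b\ge0$ and define
$$F_{t,j}(x)=u\Big(x+\frac{\sigma(b+L^{1/4})}{\sqrt j},\ \frac{L+\sqrt L}{j}\Big),\qquad\text{where }L=\log_+\frac t{kj}.$$

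**Median-UCB.** Pull each arm once. In each round $t>k$:

- For each arm $i$, form the window $W_i(t)=\{s\le t:N_i(s)\ge h(N_i(t))\}$.
- Let $\tilde m_i(t)$ be a median of the values $\phi_{i,N_i(s)}(X_{s,i})$ over $s\in W_i(t)$.
- Pull an arm maximizing $U_i(t)=F_{t,h(N_i(t))}(\tilde m_i(t))$.

**Theorem 3 (Frequentist and Bayesian Regret).** *Let one of Assumptions 1–3 hold, and let $\alpha\in\mathbb R$, $\epsilon<\epsilon_\alpha$ and $b\ge0$. For every $(\alpha,\epsilon)$-accurate method and every $m^*$, Median-UCB satisfies*
$$\limsup_{T\to\infty}\frac{\mathrm{Regret}(T,m^*)}{\log T}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{kl}(m_i^*,\mu^*)}.\tag{2}$$
*Moreover, with $a=(c-b)_+$, for all $T$,*
$$\mathrm{Regret}(T,m^*)\le C\sigma\Big(b+c+(1+a)e^{a^4/2}\Big)\sqrt{kT}+(1+B_\gamma)\,k\,\Delta_{\max}.\tag{3}$$
*The Bayesian regret obeys (3) with $\mathbb E\Delta_{\max}(M)$ in place of $\Delta_{\max}$. For all these conclusions, it suffices that the divergence bound hold for each of the $k$ one-dimensional marginals.*

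The right side of (2) is the Lai–Robbins lower bound, which applies even with exact inference. It involves neither $\alpha$ nor $\epsilon$. The choice $b=0$ requires no knowledge of $\alpha$, $\epsilon$ or $T$, although the constant in (3) is then very large. If an upper bound on the error is known, $b=c$ reduces the first term of (3) to $C\sigma c\sqrt{kT}$.

Huang et al. (2023) assume that the marginal divergences $D_{\alpha_1}(Q,\Pi)$ and $D_{\alpha_2}(Q,\Pi)$ are both bounded, with $\alpha_1>1$ and $\alpha_2<0$. Their algorithm evaluates extreme quantiles of $Q_t$, and their bound is (2) multiplied by
$$\frac{\alpha_1}{\alpha_1-1}\cdot\frac{\alpha_2-1}{\alpha_2}>1 .$$
For the two $\chi^2$ divergences this factor is $4$. Their first condition alone is our hypothesis with $\alpha=1-\alpha_1<0$. Theorem 3 thus removes both the second condition and the factor.

The main difficulty is that only one sample is available per round, while $Q_t$ may change adversarially. For an arm with $n$ pulls, the window reaches back only about $\sqrt n$ pulls, so all its samples are based on nearly all the data. The window also keeps growing while the arm is idle. As a result, the expected number of failures of the median over an infinite horizon is finite.

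**Lemma 3.** *Fix an arm $i$. Let $J_s$ be $\mathcal F_s$-measurable intervals with $\mathbb P(X_{s,i}\in J_s\mid\mathcal F_s)\ge\frac12+\gamma$ whenever $N_i(s)\ge1$. Call a round $t>k$ bad for $i$ if $X_{s,i}\in J_s$ for at most half of the $s\in W_i(t)$. For any policy that begins by pulling each arm once, the expected number of rounds that are bad for $i$ is at most $B_\gamma$.*

### 5.3 The Cost of the Inference Error

Although $\epsilon$ is absent from (2), it must appear in (3).

**Theorem 4 (Frequentist Regret).** *Let Assumption 2 hold and let $\alpha=0$.*

1. *Median-UCB with $b=c$ has regret at most $C\sigma\sqrt{(1+\lambda)(1+\epsilon)kT}+Ck\Delta_{\max}$.*
2. *For every posterior-based policy and every $T\ge2\epsilon k$, there are an $m^*\in[0,\sigma]^k$ and a $(0,\epsilon)$-accurate method with $\mathrm{Regret}(T,m^*)\ge\sigma\sqrt{\epsilon kT}/11$.*

Combine this with the classical $\Omega(\sigma\sqrt{kT})$ lower bound (Lattimore and Szepesvári, 2020, Chapter 15). For fixed $\lambda$ and $T\ge2(1+\epsilon)k$, the minimax regret over $[0,\sigma]^k$ is then $\Theta(\sigma\sqrt{(1+\epsilon)kT})$.

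For Bayesian regret, Assumptions 1–3 can be dropped.

**Theorem 5 (Bayesian Regret).** *Let $T\ge k$.*

1. *Let the prior be arbitrary, let the centered rewards be $\sigma$-sub-Gaussian given $M$, and let $\epsilon<\epsilon_\alpha$. Run Median-UCB with $\phi_{i,n}$ the identity and with the index $\tilde m_i(t)+2\beta_{h(N_i(t))}$, where $\beta_j=2\sigma\sqrt{\log_+(T/j)/j}$. For every $(\alpha,\epsilon)$-accurate method,*
$$\mathrm{BayesRegret}(T)\le C\sigma\sqrt{kT(\log k+1/\delta)}+(1+B_\gamma)\,k\,\mathbb E\Delta_{\max}(M).$$
2. *Let $\alpha<1$ and $\epsilon>0$, and let the rewards be Gaussian with variance $\sigma^2$. There are a prior with $\Delta_{\max}\le\sigma\sqrt{k\log k/T}$ and an $(\alpha,\epsilon)$-accurate method under which every posterior-based policy has Bayesian regret at least $c_0\sigma\sqrt{kT\log k}$. Here $c_0>0$ depends only on $\alpha$ and $\epsilon$.*

For the prior in part 2, the exact posterior and the pull counts determine the reward sums. With $\epsilon=0$ one could therefore run MOSS (Audibert and Bubeck, 2009) and obtain $O(\sigma\sqrt{kT})$. The factor $\sqrt{\log k}$ is caused by the inference error.

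**Application.** Phan et al. simulate mean-field variational inference with Gaussian rewards and a correlated Gaussian prior. If $\Lambda$ is the posterior precision matrix, that method has
$$\mathrm{KL}(Q_t,\Pi_t)=\tfrac12\log\Big(\prod_i\Lambda_{ii}\Big/\det\Lambda\Big).$$
An observation increases a single diagonal entry $\Lambda_{ii}$, and the derivative in that entry is $\frac12(1/\Lambda_{ii}-(\Lambda^{-1})_{ii})\le0$. So the error never exceeds its initial value, and Theorem 5 gives $O(\sqrt T)$ Bayesian regret for every fixed non-degenerate Gaussian prior.

## 6 Related Work

The closest papers, Phan et al. (2019) and Huang et al. (2023), were compared with our results in Sections 4 and 5. The second inequality in (1) is standard, and it appears in the latter paper as a bound on quantile shifts. Huang et al. (2024) extend the two-divergence analysis to linear bandits, which we do not treat.

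Other work analyzes specific approximations. Lu and Van Roy (2017) study ensembles. Mazumdar et al. (2020) obtain logarithmic regret with Langevin samplers whose accuracy improves with the data. Vashishtha and Maillard (2026) show that Laplace approximations can stall and analyze a nonparametric alternative. We treat the inference method as a black box.

Our index is a modification of kl-UCB$^{++}$ (Ménard and Garivier, 2017), which builds on MOSS and achieves both forms of optimality when rewards are observed. Replacing the horizon by the current round follows Degenne and Perchet (2016). The regret decomposition and the peeling argument in Appendix D follow Bubeck and Liu (2013) and Ménard and Garivier.

Amplifying a probability above one half by a median is classical (Jerrum et al., 1986). The equal mixture in Theorem 1 is the usual breakdown-point argument of robust statistics. The converse in Theorem 2 adapts the conditioning construction of Phan et al.

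## 7 Conclusion

A bound on one $\alpha$-divergence permits sub-linear regret exactly when $\epsilon<\epsilon_\alpha$. Under Assumptions 1–3, whenever it does, it also permits the asymptotic constant and the minimax rate available with exact inference.

These guarantees require aggregating samples over time and adding a bonus based on pull counts, so they do not apply to unmodified Thompson sampling. We have not optimized constants or evaluated the algorithm empirically. Extending the analysis to contextual problems, where counts are unavailable, remains open.

## A Proof of Theorem 1 and Corollary 1

The method draws $M'\sim\Pi_0$ and simulates reward sequences from $M'$. Let $\Pi_t'$ be the posterior computed from the actual actions and the simulated rewards. The method outputs $Q_t=(\Pi_t+\Pi'_t)/2$.

The densities satisfy $q_t\ge\pi_t/2$. Hence $\int\pi_t^\alpha q_t^{1-\alpha}$ is at least $2^{\alpha-1}$ for $0<\alpha<1$ and at most $2^{\alpha-1}$ for $\alpha>1$. Likewise $\mathrm{KL}(\Pi_t,Q_t)\le\log2$. In every case $D_\alpha(\Pi_t,Q_t)\le\epsilon_\alpha$.

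Now exchange $M$ and its rewards with $M'$ and its rewards, keeping all other randomness fixed. This preserves the joint law. By induction on $t$, it changes none of $Q_t$, $X_t$ and $A_t$. Therefore
$$\mathbb E\Delta_{A_t}(M)=\tfrac12\mathbb E\big[\Delta_{A_t}(M)+\Delta_{A_t}(M')\big]\ge\tfrac12\mathbb E\min_i\big(\Delta_i(M)+\Delta_i(M')\big).$$
Summing over $t$ proves the theorem.

Under Assumptions 1–3, each arm is uniquely optimal with positive prior probability, so the last expectation is positive. Also $\mathrm{Regret}(T,M)/T\le\Delta_{\max}(M)$, which is integrable. If the regret were $o(T)$ for almost every $M$, dominated convergence would contradict the theorem. ∎

## B Proof of Lemmas 1, 2 and 3

We first record some standard facts. Under Assumptions 1–3,
$$\mathrm{kl}(x,y)=\int_x^y\frac{v-x}{\mathrm{Var}(v)}\,dv,$$
where $\mathrm{Var}(v)\le\sigma^2$ is the reward variance at mean $v$. Thus $\mathrm{kl}(x,y)\ge(x-y)^2/(2\sigma^2)$, and
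$$\mathrm{kl}(x,z)\ge\mathrm{kl}(x,y)+\frac{(z-y)^2}{2\sigma^2}\qquad\text{for }x\le y\le z\text{ in }I.\tag{4}$$
It also follows that $u$ is nondecreasing in both arguments and that
$$[x]\le u(x,z)\le[x]+\sigma\sqrt{2z}.\tag{5}$$

The maximal form of Chernoff's inequality (see Ménard and Garivier, 2017, Appendix A) states that for real $n_0,z>0$,
$$\mathbb P\big(\exists n\ge n_0:\ \bar m_{i,n}\le m_i^*,\ \mathrm{kl}(\bar m_{i,n},m_i^*)\ge z\big)\le e^{-n_0z},\tag{6}$$
and likewise for upward deviations. Projection onto $I$ is harmless here, because it moves the empirical mean towards $m_i^*$. In particular, for either sign and $y>0$,
$$\mathbb P\big(\exists n\ge n_0:\ \pm(\bar m_{i,n}-m_i^*)\ge y\big)\le e^{-n_0y^2/(2\sigma^2)}.\tag{7}$$
Inequality (7) also holds for $\hat m_{i,n}$ with any $\sigma$-sub-Gaussian rewards.

### B.1 Proof of Lemma 1

Let $d_\alpha(p,q)$ be the $\alpha$-divergence between Bernoulli laws. Suppose the first claim fails for $\delta=\gamma=1/n$ for every $n\ge3$. Data processing then gives $p_n\le1/n$ and $q_n>1/2-1/n$ with $d_\alpha(p_n,q_n)\le\epsilon$. By compactness and lower semicontinuity, $d_\alpha(0,q)\le\epsilon$ for some $q\ge1/2$.

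For $\alpha\le0$ we have $d_\alpha(0,q)=\infty$. For $\alpha>0$,
$$d_\alpha(0,q)=\frac{1-(1-q)^{1-\alpha}}{\alpha(1-\alpha)},$$
read as $-\log(1-q)$ at $\alpha=1$. This is increasing in $q$ and equals $\epsilon_\alpha$ at $q=1/2$. Both cases contradict $\epsilon<\epsilon_\alpha$.

For $\alpha<0$, the hypothesis says $\mathbb E_Q(q/p)^{|\alpha|}\le e^{|\alpha|\kappa}$. Data processing gives
$$Q(E)^{1+|\alpha|}P(E)^{-|\alpha|}\le e^{|\alpha|\kappa},$$
which is the second inequality in (1). Jensen's inequality gives $\mathrm{KL}(Q,P)\le\kappa$, and for $\alpha=0$ this holds by hypothesis. Data processing and the bound $\log 2$ on binary entropy then give the first inequality in (1). ∎

### B.2 Proof of Lemma 2

Under Assumption 2, the posterior law of $\phi_{i,n}(M_i)$ is Gaussian with mean $\hat m_{i,n}$ and variance $\sigma^2(n+\lambda_i)/n^2\le(1+\lambda)\sigma^2/n$. The claim is then the Gaussian tail bound.

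Under Assumptions 1 and 3, the posterior is at most $\rho$ times the posterior for the flat prior. The latter is a product measure. Its $i$th factor has density proportional to $e^{-f}$, where $f$ is convex with minimum $0$.

- Under Assumption 3, $f(x)=n\,\mathrm{kl}(\bar m_{i,n},x)$.
- Under Assumption 1, with $\theta_0$ defined by $\psi'(\theta_0)=\bar m_{i,n}$,
$$f(\theta)=n\,\mathrm{kl}(\bar m_{i,n},\psi'(\theta))+n(\bar m_{i,n}-\hat m_{i,n})(\theta-\theta_0).$$
The last term is nonnegative on $\Theta$.

In both cases, $|M_i-\bar m_{i,n}|\ge y$ implies $f\ge z$, where $z=ny^2/(2\sigma^2)$.

Consider one side of the minimizer, and suppose $f$ reaches $z$ at distance $d$ on that side. By convexity, $f\le zv/d$ at distance $v\le d$, and $f\ge zv/d$ at distance $v\ge d$. So the integral of $e^{-f}$ is at least $(d/z)(1-e^{-z})$ up to $d$ and at most $(d/z)e^{-z}$ beyond $d$. Hence $\{f\ge z\}$ carries at most a fraction $e^{-z}$ of the mass on each side. ∎

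### B.3 Proof of Lemma 3

Let $\tau_n$ be the first round $s$ with $N_i(s)=h(n)$. It is a stopping time for $(\mathcal F_s)$. If $N_i(t)=n$, then $W_i(t)=\{\tau_n,\dots,t\}$. Counts rise by at most one per round, so the length $\ell$ of this window is at least $n-h(n)+1=\lfloor\sqrt n\rfloor$. Distinct rounds $t$ give distinct pairs $(n,\ell)$.

Fix $(n,\ell)$. By the Azuma–Hoeffding inequality, the probability that $\tau_n<\infty$ and at most half of the $\ell$ rounds starting at $\tau_n$ have $X_{s,i}\in J_s$ is at most $e^{-2\gamma^2\ell}$. For each $\ell$, fewer than $(\ell+1)^2$ values of $n$ satisfy $\lfloor\sqrt n\rfloor\le\ell$. Summing over the pairs gives $B_\gamma$. ∎

## C Proof of Theorem 2

Let arm 1 be best, and put $e_t=1-\overline\Pi_t(1)$. We first bound $e_t$, then derive the upper bounds, and finally prove the converse.

**Lemma 4.** *There are constants $C_1,c_1>0$, depending on the instance and the prior, such that $\mathbb Ee_t\le C_1e^{-c_1P_t}$.*

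### C.1 Proof of Lemma 4

Put $n_0=P_t/(2k)$ and $\Delta=\min_{i\ne1}\Delta_i$. A Chernoff bound for the forced pulls shows that every $N_i(t)\ge n_0$, except with probability $ke^{-n_0/4}$. By (7), $|\bar m_{i,n}-m_i^*|<\Delta/6$ for all $i$ and all $n\ge n_0$, except with probability $2ke^{-n_0\Delta^2/(72\sigma^2)}$. Suppose both events hold.

If arm 1 is not best under $M$, then $|M_i-m_i^*|\ge\Delta/2$ for some $i$. With $n=N_i(t)$,
$$\phi_{i,n}(M_i)-m_i^*=(1+\lambda_i/n)(M_i-m_i^*)+\lambda_i(m_i^*-\nu_i)/n.$$
Once $n_0$ is large enough, the last term is at most $\Delta/6$ in absolute value, so $|\phi_{i,n}(M_i)-\bar m_{i,n}|\ge\Delta/6$. Lemma 2 then gives
$$e_t\le k\rho\, e^{-n_0\Delta^2/(72(1+\lambda)\sigma^2)}.$$
Smaller values of $n_0$ are covered by enlarging $C_1$. ∎

### C.2 The Upper Bounds

Forced rounds cost at most $\Delta_{\max}P_{T+1}$. It remains to sum the probabilities that the unforced choice is wrong.

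*Part 1.* By (1) and Jensen's inequality,
$$\mathbb P(S_t\ne1)\le(e^\kappa\,\mathbb Ee_t)^{|\alpha|/(1+|\alpha|)}.$$
By Lemma 4 this is summable when $P_t/\log t\to\infty$.

*Part 2.* By Markov's inequality, $e_t\le e^{-c_1P_t/2}$ except with probability $C_1e^{-c_1P_t/2}$. So (1) gives
$$\mathbb P(S_t\ne1)\le C_1e^{-c_1P_t/2}+\frac{2(\epsilon+\log2)}{c_1P_t}=O(t^{-1/2}).$$

*Part 3.* By Lemma 1, the event $\{S_s=1\}\cup\{e_s>\delta\}$ has probability at least $1/2+\gamma$ given $\mathcal F_s$. By the Azuma–Hoeffding inequality, the vote in round $t$ is therefore wrong with probability at most
$$e^{-\gamma^2t}+\sum_{t/2<s\le t}\mathbb P(e_s>\delta).$$
Lemma 4 gives $\mathbb P(e_s>\delta)=O(s^{-3})$, so this bound is summable in $t$.

### C.3 The Converse in Part 2

Define
$$Q_t=(1-w_t)\Pi_t+w_t\,\Pi_t(\,\cdot\mid M_2>M_1),\qquad w_t=\frac{\epsilon}{\epsilon+\log(1/e_t)}.$$
By convexity, $\mathrm{KL}(Q_t,\Pi_t)\le w_t\log(1/e_t)\le\epsilon$. Whatever $p_t$ is, arm 2 is pulled with conditional probability at least $w_t/2$.

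Under $\Pi_t$, the difference $M_1-M_2$ is Gaussian with variance at least $\sigma^2/(N_2(t)+\lambda_2)$. Its mean is at most
$$R=\sum_{i=1,2}\Big(|\nu_i|+\sup_n|\hat m_{i,n}|\Big),$$
which is almost surely finite. Choose $r$ with $\mathbb P(R\le r)\ge3/4$, and let $\tau$ be the first round in which this posterior mean exceeds $r$. Then $\mathbb P(\tau=\infty)\ge3/4$.

The standard normal distribution function satisfies $-\log\Phi(-x)\le C(1+x^2)$. Hence there is $c_2>0$ with $w_t/2\ge c_2/(N_2(t)+1)$ for all $t<\tau$. The expected number of rounds $t<\tau$ with $N_2(t)=n$ is thus at most $(n+1)/c_2$. The expected number with $N_2(t)<N$ is at most $N^2/c_2$.

Take $N=\lfloor\sqrt{c_2T}/2\rfloor$. Markov's inequality gives $\mathbb P(\tau=\infty,\ N_2(T+1)<N)\le1/4$. So $N_2(T+1)\ge N$ with probability at least $1/2$, and the regret is at least $\Delta_2N/2$. ∎

## D Proof of Theorem 3

Let arm 1 be optimal. The argument has three steps.

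- We sandwich the indices between quantities that depend only on the reward sequences.
- Lemma 5 controls underestimation of arm 1, and Lemma 6 controls overestimation of the arms pulled.
- We combine these bounds to obtain (2) and (3).

For $j=N_i(s)\ge1$, take
$$J_s=\{x:|\phi_{i,j}(x)-\bar m_{i,j}|\le c\sigma/\sqrt j\}.$$
Lemma 2 and the definition of $c$ give $\Pi_s(M_i\notin J_s)\le\delta$. Lemma 1, applied to the $i$th marginals, then verifies the hypothesis of Lemma 3.

Call a round $t>k$ *clean* if it is bad for no arm. In expectation, at most $kB_\gamma$ rounds after the first $k$ are not clean. In a clean round, with $n=N_i(t)$ and $h=h(n)$, more than half of the values in the window lie in the following range, and hence so does their median:
$$\min_{h\le j\le n}\Big(\bar m_{i,j}-\frac{c\sigma}{\sqrt j}\Big)\le\tilde m_i(t)\le\max_{h\le j\le n}\Big(\bar m_{i,j}+\frac{c\sigma}{\sqrt j}\Big).$$

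The function $F_{t,j}(x)$ is nondecreasing in $t$ and $x$, and nonincreasing in $j$. Put $Z_{i,h}=\sup_{j\ge h}(\bar m_{i,j}-m_i^*)_+$. In every clean round $t\le T$ we obtain
$$U_1(t)\ge\underline U(t):=\inf_{j\ge1}F_{t,j}\Big(\bar m_{1,j}-\frac{c\sigma}{\sqrt j}\Big),$$
$$U_i(t)\le\overline U_{i,n}:=F_{T,h}\Big(m_i^*+Z_{i,h}+\frac{c\sigma}{\sqrt h}\Big).$$
Since $A_t$ maximizes the index,
$$\underline U(t)\le\overline U_{A_t,N_{A_t}(t)}\qquad\text{in every clean round }t\le T.\tag{8}$$

**Lemma 5.** *(i) For every $y>0$, $\sum_{t\ge1}\mathbb P(\underline U(t)<\mu^*-y)<\infty$.*

*(ii) For every $t$, $\mathbb E(\mu^*-\underline U(t))_+\le C\sigma(1+a)e^{a^4/2}\sqrt{k/t}$.*

**Lemma 6.** *(i) If $0<\eta<\Delta_i/2$, then as $T\to\infty$,*
$$\sum_{n\ge1}\mathbb P(\overline U_{i,n}\ge\mu^*-\eta)\le\frac{(1+\eta+o(1))\log T}{\mathrm{kl}(m_i^*+\eta,\mu^*-\eta)}.$$
*(ii) For every $T$, $\mathbb E\sum_{t=k+1}^T(\overline U_{A_t,N_{A_t}(t)}-m^*_{A_t})_+\le C\sigma(1+b+c)\sqrt{kT}$.*

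### D.1 Proof of Lemma 5

Put $K=e^{a^4}$ and
$$E_{t,j}=\big\{F_{t,j}(\bar m_{1,j}-c\sigma/\sqrt j)<\mu^*-y\big\}.$$
Then $\{\underline U(t)<\mu^*-y\}=\bigcup_jE_{t,j}$. By (5), for every $j$ the event $E_{t,j}$ implies
$$\bar m_{1,j}<\mu^*-y+a\sigma/\sqrt j.\tag{9}$$

Suppose $j\le t/(kK)$. Then $L=\log(t/(kj))\ge a^4$, so $b+L^{1/4}\ge c$. The event $E_{t,j}$ now implies $u(\bar m_{1,j},(L+\sqrt L)/j)<\mu^*-y$. By the definition of $u$ and (4), it implies
$$\bar m_{1,j}<\mu^*\quad\text{and}\quad\mathrm{kl}(\bar m_{1,j},\mu^*)\ge\frac{L+\sqrt L}j+\frac{y^2}{2\sigma^2}.\tag{10}$$

*(i)* Fix $j$. By (6), (10) and comparison with an integral,
$$\sum_{t\ge kKj}\mathbb P(E_{t,j})\le e^{-jy^2/(2\sigma^2)}\sum_{t\ge kj}\frac{kj}t\,e^{-\sqrt{\log(t/(kj))}}\le(1+2kj)\,e^{-jy^2/(2\sigma^2)}.$$
Here we used $\int_0^\infty e^{-\sqrt v}dv=2$.

There are at most $kKj$ remaining values of $t$. By (7) and (9), each has $\mathbb P(E_{t,j})\le e^{-jy^2/(8\sigma^2)}$ once $j\ge4a^2\sigma^2/y^2$. Both contributions are summable in $j$.

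*(ii)* Put $j_0=t/(kK)$ and $y_0=2(1+a)\sigma/\sqrt{j_0}$, and let $y\ge y_0$. By (7) and (9),
$$\mathbb P\Big(\bigcup_{j>j_0}E_{t,j}\Big)\le e^{-j_0y^2/(8\sigma^2)}.$$

Split the indices $j\le j_0$ into blocks $n_r\le j<n_{r+1}$, where $n_r=(3/2)^r$ and $r\ge0$. Within block $r$ we have $L/j\ge\log_+(t/(kn_{r+1}))/n_{r+1}$. So (6) and (10) give
$$\mathbb P\Big(\bigcup_{j\le j_0}E_{t,j}\Big)\le\sum_{r\ge0}\Big(\frac{kn_{r+1}}t\Big)^{2/3}e^{-n_ry^2/(2\sigma^2)}\le C\Big(\frac{k\sigma^2}{ty^2}\Big)^{2/3}.$$
The last step uses $\sup_{v>0}\sum_r(n_rv)^{2/3}e^{-n_rv}<\infty$.

Integrate both bounds over $y\ge y_0$, noting that $y_0\ge\sigma\sqrt{k/t}$. This gives
$$\mathbb E(\mu^*-\underline U(t))_+\le y_0+C\sigma/\sqrt{j_0}+C\sigma\sqrt{k/t},$$
which is the claim. ∎

### D.2 Proof of Lemma 6

Throughout, $h=h(n)$ and $L=\log_+(T/(kh))$. Note that $h\ge n/2$ and $h\ge n-\sqrt n$.

*(i)* Put $d=\mathrm{kl}(m_i^*+\eta,\mu^*-\eta)$ and $h_T=(1+\eta)(\log T)/d$. For large $T$ and all $h\ge h_T$,
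$$\frac{\sigma(b+c+L^{1/4})}{\sqrt h}\le\frac\eta2,\qquad\frac{L+\sqrt L}h<d.$$
If also $Z_{i,h}\le\eta/2$, then $\overline U_{i,n}\le u(m_i^*+\eta,(L+\sqrt L)/h)<\mu^*-\eta$.

At most $h_T+\sqrt{2h_T}$ values of $n$ have $h(n)<h_T$. By (7), the others contribute at most $\sum_ne^{-n\eta^2/(16\sigma^2)}=O(1)$.

*(ii)* We have $L^{1/4}+\sqrt{2(L+\sqrt L)}\le2+3\sqrt L$. So (5) gives
$$\overline U_{i,n}-m_i^*\le Z_{i,h}+\sigma\sqrt{\frac2n}\,\Big(b+c+2+3\sqrt{\log_+\frac{2T}{kn}}\Big).$$

Write $n_t=N_{A_t}(t)$. The pairs $(A_t,n_t)$ are distinct. By the Cauchy–Schwarz inequality and the identity $\int_0^x\sqrt{\log(x/v)/v}\,dv=\sqrt{2\pi x}$,
$$\sum_{t=k+1}^T\frac1{\sqrt{n_t}}\le2\sqrt{kT},\qquad\sum_{t=k+1}^T\sqrt{\frac{\log_+(2T/(kn_t))}{n_t}}\le\sqrt{4\pi kT}.\tag{11}$$
Finally, with $y_1=\sigma\sqrt{k/T}$, inequality (7) gives
$$\mathbb E\sum_{t=k+1}^TZ_{A_t,h(n_t)}\le Ty_1+k\int_{y_1}^\infty\sum_{n\ge1}e^{-ny^2/(4\sigma^2)}dy\le Ty_1+\frac{4k\sigma^2}{y_1}=5\sigma\sqrt{kT}.$$
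Adding these bounds proves (ii). ∎

### D.3 Completing the Proof

Fix a suboptimal arm $i$ and $\eta\in(0,\Delta_i/2)$. By (8), a pull of arm $i$ in a clean round requires $\underline U(t)<\mu^*-\eta$ or $\overline U_{i,N_i(t)}\ge\mu^*-\eta$. Each value of $N_i(t)$ accompanies at most one pull of arm $i$. Lemmas 5(i) and 6(i) therefore give
$$\mathbb EN_i(T+1)\le1+kB_\gamma+O(1)+\frac{(1+\eta+o(1))\log T}{\mathrm{kl}(m_i^*+\eta,\mu^*-\eta)}.$$
Divide by $\log T$, let $T\to\infty$ and then $\eta\to0$, and sum over arms with weights $\Delta_i$. This proves (2).

By (8), in a clean round,
$$\Delta_{A_t}\le(\mu^*-\underline U(t))_++(\overline U_{A_t,N_{A_t}(t)}-m^*_{A_t})_+.$$
Sum over $t$ using Lemmas 5(ii) and 6(ii). The first $k$ rounds and the rounds that are not clean cost at most $(1+B_\gamma)k\Delta_{\max}$. This proves (3). The constants do not depend on $m^*$, so (3) can be integrated over the prior. ∎

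## E Proof of Theorem 4

For $\alpha=0$, Lemma 1 gives $\gamma=1/4$ and $c^2=8(1+\lambda)(\epsilon+\log2)$. Part 1 is then (3) with $b=c$ and $a=0$.

For part 2, first run the policy on the instance $0$ with exact inference. Some arm $i$ has $\mathbb EN_i(T+1)\le T/k$. By Markov's inequality, the event $E=\{N_i(T+1)\le3T/(2k)\}$ has probability at least $1/3$.

For a second run, add $\Delta=2\sigma\sqrt{\epsilon k/(3T)}\le\sigma$ to every reward of arm $i$, and keep all other randomness the same. While $n=N_i(t)\le3T/(2k)$, the method outputs the posterior with its $i$th coordinate shifted down by $n\Delta/(n+\lambda_i)$. Afterwards it is exact. It is accurate, because in the first phase
$$\mathrm{KL}(Q_t,\Pi_t)=\frac{n^2\Delta^2}{2\sigma^2(n+\lambda_i)}\le\frac{n\Delta^2}{2\sigma^2}\le\epsilon.$$

The shifted posterior is exactly the posterior of the first run. So on $E$ the two runs take the same actions, and arm $i$ is pulled at most $3T/4$ times. The regret of the second run is at least
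$$\frac13\cdot\frac T4\cdot\Delta=\frac{\sigma\sqrt{\epsilon kT}}{6\sqrt3}\ge\frac{\sigma\sqrt{\epsilon kT}}{11}.\qquad∎$$

## F Proof of Theorem 5

### F.1 The Upper Bound

A martingale argument takes the place of Lemma 2. Let
$$Z=\max_i\sup_{j\ge1}\big(|\hat m_{i,j}-M_i|-\beta_j\big)_+.$$
The sequence $\beta_j$ is nonincreasing. Applying (7) conditionally on $M$ to the blocks $2^r\le j<2^{r+1}$ gives
$$\mathbb P(Z>y)\le2k\sum_{r\ge0}\frac{2^{r+1}}T\,e^{-2^ry^2/(2\sigma^2)}\le\frac{Ck\sigma^2}{Ty^2}.$$

Let $V_s$ be the least $v\ge0$ with $\mathbb P(Z>v\mid H_{s-1})\le\delta$, and put $V=\sup_sV_s$. For fixed $y$, the process $\mathbb P(Z>y\mid H_{s-1})$ is a nonnegative martingale. Doob's maximal inequality gives $\mathbb P(V>y)\le\mathbb P(Z>y)/\delta$. Integrating the two tail bounds,
$$\mathbb E(V+Z)\le C\sigma\sqrt{k/(\delta T)}.$$

For $j=N_i(s)\ge1$, take $J_s=\{x:|x-\hat m_{i,j}|\le\beta_j+V_s\}$. Then
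$$\Pi_s(M_i\notin J_s)\le\mathbb P(Z>V_s\mid H_{s-1})\le\delta.$$
By Lemma 1, $Q_s$ gives the event $\{X_{s,i}\in J_s\}$ mass at least $1/2+\gamma$. Since $X_s$ has law $Q_s$ even given $M$, Lemma 3 applies conditionally on $M$. So the first $k$ rounds and the rounds that are bad for some arm cost at most $(1+B_\gamma)k\,\mathbb E\Delta_{\max}(M)$.

In every other round, $|\tilde m_i(t)-M_i|\le2\beta_{h(N_i(t))}+V+Z$ for all $i$. Comparing the index of $A_t$ with that of an optimal arm gives
$$\Delta_{A_t}\le4\beta_{h(n_t)}+2(V+Z),\qquad n_t=N_{A_t}(t).$$
We have $h(n)\ge n/2$ and $\log_+(2T/n)\le\log k+\log_+(2T/(kn))$. Hence (11) gives $\sum_t\beta_{h(n_t)}\le C\sigma\sqrt{kT\log k}$. Summing over $t$ proves part 1. ∎

### F.2 The Lower Bound

Let $Q^0$ be the point mass at the zero vector. If $\Pi(\{0\})=z$ and $\alpha<1$, then
$$D_\alpha(\Pi,Q^0)=\frac{1-z^\alpha}{\alpha(1-\alpha)},$$
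read as $\log(1/z)$ at $\alpha=0$. This tends to $0$ as $z\to1$. Choose $w=w(\alpha,\epsilon)>0$ so that it is at most $\epsilon$ whenever $(1-z)/z\le4w$.

Put $\Delta^2=2\sigma^2k\log k/(3T)$. Let $m^{(i)}$ have $i$th coordinate $\Delta$ and all other coordinates $0$. The prior gives mass $1/(1+w)$ to $0$ and mass $w/(k(1+w))$ to each $m^{(i)}$.

Let $G_l(t)$ be the sum of the rewards of arm $l$ before round $t$. The posterior odds against $0$ are $wR_t$, where
$$R_t=\frac1k\sum_{l=1}^k\exp\Big(\frac{\Delta G_l(t)}{\sigma^2}-\frac{N_l(t)\Delta^2}{2\sigma^2}\Big).$$
The method outputs $Q^0$ if $R_t\le4$, and $\Pi_t$ otherwise. By the choice of $w$, it is $(\alpha,\epsilon)$-accurate.

Fix the policy's randomness, and consider the deterministic sequence of $T$ actions it takes when it always receives $Q^0$. At least $k/3$ arms occur in this sequence at most $3T/(2k)$ times. Let $i$ be one of them, and play the sequence on the instance $m^{(i)}$.

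Each exponential with $l\ne i$ is then a martingale with mean one. The exponential with $l=i$ is such a martingale multiplied by $\exp(N_i(t)\Delta^2/\sigma^2)\le k$. So $R_t$ is dominated by a nonnegative martingale with mean at most $2$. By Doob's inequality, $R_t\le4$ for all $t\le T$ with probability at least $1/2$.

On that event the policy does follow the fixed sequence, and it loses at least $T\Delta/4$. Averaging over the prior and the policy's randomness,
$$\mathrm{BayesRegret}(T)\ge\frac w{1+w}\cdot\frac13\cdot\frac12\cdot\frac{T\Delta}4=c_0\,\sigma\sqrt{kT\log k},\qquad c_0=\frac{w\sqrt{2/3}}{24(1+w)}.\qquad∎$$
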